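\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bs}{\bar{s}}

\title{Outlier-Robust Learning of Ising Models\\ with Polynomially Many Phases}
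\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an algorithm that estimates the interaction matrix of an Ising model from $\eps$-corrupted samples within Frobenius error $O(\eps\log(1/\eps))$, at any temperature. It applies whenever the interaction matrix has bounded spectral norm and the local fields have bounded second moments. Its running time is polynomial in the dimension $d$, in $1/\eps$, and in the number of phases, that is, the number of bounded-covariance distributions needed to write the model as a mixture. The error depends neither on $d$ nor on the number of phases, and it matches a known Statistical Query lower bound. Previous efficient algorithms required Dobrushin's condition. Our result covers the Sherrington--Kirkpatrick model for all $\beta<1$, and the Curie--Weiss and finite-pattern Hopfield models at all temperatures. For a single phase, $\wt O(d^2/\eps^2)$ samples suffice. If quadratic polynomials of the target have sub-exponential tails, the same error holds in total variation distance. This includes all zero-field ferromagnets with bounded couplings and bounded susceptibility.
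\end{abstract}

\setcounter{page}{0}
\thispagestyle{empty}
\newpage

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

The Ising model is the basic undirected graphical model on binary variables, and it is the main test case for algorithms that learn such models from data.

\begin{definition}[Ising Model]
Let $J\in\R^{d\times d}$ be symmetric with zero diagonal, and let $h\in\R^d$. The Ising model with interaction matrix $J$ and external field $h$ is the distribution $P_{J,h}(x)\propto\exp(\frac12x^TJx+\langle h,x\rangle)$ on $\{\pm1\}^d$. We call $(h+Jx)_i$ the \emph{local field} at $i$.
\end{definition}

We want to learn this model when a constant fraction of the data comes from an adversary.

\begin{definition}[Total Variation Contamination]
Samples are \emph{$\eps$-corrupted samples from $P$} if they are drawn independently from some distribution $Q$, chosen by an adversary, with $\dtv(P,Q)\le\eps$.
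\end{definition}

Polynomial-time estimators whose error in this setting does not grow with the dimension were first found for means and covariances~\cite{DKKLMS16,LRV16}, and later for Bayesian networks of known structure~\cite{CDKS18}. For Ising models, Prasad, Srinivasan, Balakrishnan and Ravikumar~\cite{PSBR20} analyzed robust estimators that take exponential time. The first efficient algorithm is due to Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21}, and it is the starting point of this work. They achieve error $O(\eps\log(1/\eps))$, in Frobenius norm and in total variation distance, for zero-field models that satisfy Dobrushin's condition $\max_i\sum_j|J_{ij}|\le1-\eta$. Under a stronger condition on $J$ they also allow small external fields. This error is optimal for efficient Statistical Query (SQ) algorithms~\cite{DKS22}.

With clean samples, learning is possible far beyond Dobrushin's condition. Efficient algorithms are known for every constant value of the \emph{width} $\max_i(|h_i|+\sum_j|J_{ij}|)$~\cite{Bresler15,VMLC16,KM17}, for spin glasses~\cite{GM24,CK24}, and under spectral assumptions or functional inequalities~\cite{KLV24,DKY25}. The parameters can be recovered even when producing new samples is computationally hard~\cite{RV26}. For these classes we know of no published efficient algorithm with dimension-independent error under contamination.

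The method of~\cite{DKSS21} needs a sampler, as well as tail and covariance bounds for the quadratic statistics, at every point of a convex set of parameters. General robust estimators based on sums of squares~\cite{KSS18,DHPT25} need bounds on higher moments. At low temperature a model splits into several phases, some of which may be rare, and each of these requirements can fail. This raises the following question.
\begin{quote}
\emph{Can Ising models be learned robustly and efficiently without a high-temperature assumption?}
\end{quote}

\subsection{Our Contributions}

We show that they can, with the same error as under Dobrushin's condition, as long as the number of phases is polynomial. We work with the following class of models. Throughout, $K\ge1$ is an arbitrary constant.

\begin{definition}[Bounded Ising Model]
The model $X\sim P_{J,h}$ is \emph{$K$-bounded} if $\|J\|_2\le K$ and $\E[(h+JX)_i^2]\le K$ for all $i\in[d]$.
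\end{definition}

Every model of width $w\ge1$ is $w^2$-bounded, so this is not a high-temperature assumption. It also admits spin glasses, whose width is of order $\sqrt d$.

We count phases by the amount of information that must be revealed to remove the large eigenvalues of the covariance matrix. Below, $\MI$ denotes mutual information.

\begin{definition}[Phase Entropy]\label{def:entropy}
A $K$-bounded model $X\sim P_{J,h}$ has \emph{phase entropy at most $R$} if there is a random variable $Z$, jointly distributed with $X$, such that
\[
\MI(X;Z)\le R\qquad\text{and}\qquad\E\big[\cov[X\mid Z]\big]\preceq K\,I\;.
\]
\end{definition}

The learner does not observe $Z$ and knows nothing about it except the bound $R$. Our main result is the following.

\begin{theorem}[Robustly Learning Ising Models at Any Temperature]\label{thm:main}
For every $K\ge1$ there are $\eps_0,C>0$ such that the following holds. Let $P_{J,h}$ be a $K$-bounded Ising model with phase entropy at most $R$, and let $0<\eps<\eps_0$. There is an algorithm that, given $K$, $R$, $\eps$ and $N=e^{CR}\cdot\wt O_K(d^2/\eps^2)$ $\eps$-corrupted samples from $P_{J,h}$, runs in $\poly(N,d)$ time and outputs a matrix $\wh J$ such that, with probability at least $99/100$,
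\[
\|\wh J-J\|_F\le C\,\eps\log(1/\eps)\;.
\]
\end{theorem}

The phase entropy affects the running time and the sample size, but not the error or the tolerated fraction of outliers. The assumptions involve no moments of order higher than two, and no mixing property. The algorithm never samples from a model with interactions. The error cannot be improved by an efficient SQ algorithm, already for $R=0$: the lower bound of~\cite{DKS22} is for zero-field Dobrushin models, where total variation distance is at most a constant times the Frobenius distance.

The next proposition gives several families for which the algorithm is efficient.

\begin{proposition}\label{prop:examples}
A $K$-bounded Ising model $X\sim P_{J,h}$ has phase entropy at most
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\log M$, if it is a mixture, with any weights, of $M$ distributions of covariance at most $K\,I$;
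\item $\frac k2\log(1+d)$, if at most $k$ eigenvalues of $\cov[X]$ exceed $K$;
\item $\frac k2\log(1+2Kd)$, if all but the $k$ largest eigenvalues of $J$ lie in an interval of length $1-1/K$;
\item $0$, if $J_{ij}\ge0$ and $h_i\ge1/K$ for all $i,j$.
\end{enumerate}
\end{proposition}

By (a), the running time is $\poly(d,M,1/\eps)$ for a model with $M$ phases. Item (c) covers the Curie--Weiss model, and the Hopfield model with a constant number of patterns, at every temperature including the critical one. Item (d) covers ferromagnets of any constant width in a positive field.

For another example, recall that the Sherrington--Kirkpatrick (SK) model has $h=0$ and independent couplings $J_{ij}\sim\mathcal N(0,\beta^2/d)$ for $i<j$. El Alaoui and Gaitonde~\cite{AG24} proved that for $\beta<1$ the expectation of $\|\cov[X]\|_2$ over $J$ is $O_\beta(1)$. The same holds for $\|J\|_2$, and $\E[(JX)_i^2]\le\|J\|_2^2\,\|\cov[X]\|_2$. Markov's inequality and Theorem~\ref{thm:main} with $R=0$ give the following.

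\begin{corollary}[SK Model]\label{cor:sk}
Fix $\beta<1$ and let $\eps<\eps_0(\beta)$. With probability at least $99/100$ over the SK matrix $J$, the algorithm of Theorem~\ref{thm:main} achieves $\|\wh J-J\|_F=O_\beta(\eps\log(1/\eps))$ in polynomial time from $\wt O_\beta(d^2/\eps^2)$ samples.
\end{corollary}

A small Frobenius error does not always give a small total variation distance, because a tiny change in the parameters can change the weights of the phases. It does so when quadratic polynomials concentrate, and in that case we learn the whole distribution. We call a random variable $F$ \emph{$\kappa$-sub-exponential} if $\Pr[|F-\E[F]|>t]\le2e^{-t/\kappa}$ for all $t>0$.

\begin{theorem}[Robust Learning in Total Variation Distance]\label{thm:tv}
Let $X\sim P_{J,h}$ be $K$-bounded with mean $\mu$. Suppose that for every $b\in\R^d$ and every symmetric $B$ with zero diagonal, the random variable $\langle b,X\rangle+\frac12(X-\mu)^TB(X-\mu)$ is $K(\|b\|_2+\|B\|_F)$-sub-exponential. Let $0<\eps<\eps_0(K)$. There is a polynomial-time algorithm that, given $\wt O_K(d^2/\eps^2)$ $\eps$-corrupted samples, outputs $\wh J,\wh h$ such that $\dtv(P_{\wh J,\wh h},P_{J,h})=O_K(\eps\log(1/\eps))$ with probability at least $99/100$.
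\end{theorem}

Thus, of the requirements in~\cite[Condition~1.7]{DKSS21}, a bounded Ising model needs only the tail bound, and only at the true parameter. By~\cite[Lemma~4.1]{DKSS21}, this bound holds under Dobrushin's condition with any bounded external field. So Theorem~\ref{thm:tv} contains the total variation guarantees for Ising models in that paper. For ferromagnets, the tail bound follows from second moments alone.

\begin{corollary}[Ferromagnets with Bounded Susceptibility]\label{cor:ferro}
The conclusion of Theorem~\ref{thm:tv} holds for every model with $h=0$, $0\le J_{ij}\le K$ for all $i,j$, and $\cov[X]\preceq K\,I$.
\end{corollary}

We note the limits of these results. For models with several phases, and in Corollary~\ref{cor:sk}, we recover $J$ and make no claim about total variation distance. We do not bound the phase entropy of the SK model for $\beta\ge1$, and we do not show that the dependence on $R$ is necessary. The dependence on $K$ is not optimized.

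\subsection{Overview of Techniques}

\paragraph{From many phases to one}
Let $\Pi$ be the projection onto a subspace, and let $Y$ be $\Pi X$ plus Gaussian noise. Let $X'$ be a second sample conditioned on the same $Y$, and let $S=(X-X')/2$. Given its support, $S$ is an Ising model with interaction matrix $2(J-\Pi)$ and no external field. We call such a vector a \emph{diluted} Ising model. If $Y$ reveals the phase, the large eigenvalues of the covariance cancel in $S$.

We build the subspace from the corrupted data, one direction at a time. In each round, a convex program finds a PSD matrix $\Gamma$ of small trace, and we keep each $S$ with probability $\exp(-S^T\Gamma S)$. If few samples are discarded, then the rest have bounded second moments. If many are discarded, then $\Gamma$ gives a direction that reveals $\Omega(1)$ information about the unobserved $Z$. This happens only $O(R)$ times in expectation. A hard outlier filter would destroy the conditional distributions that we want to learn. Our rejection rule only replaces $J$ by $J-\Gamma$, which we can undo.

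\paragraph{A warm start from second moments}
To learn a diluted model, we first run robust gradient ascent on the pseudo-likelihood. Away from the true parameter, the covariance of the gradient involves fourth moments, which we do not control. However, the score is monotone, so clean samples with heavy tails push in the correct direction. We may therefore trim a $\sqrt\eps$ fraction of the data. This is enough to bound the covariance, and only an $O(\eps)$ fraction of the data acts against us.

\paragraph{The optimal error}
Given a good estimate, we add Gaussian side information that cancels the estimated interactions. We then round each sample at random to a vector $U\in\{\pm1\}^d$ that would be exactly uniform if the estimate were correct. If the estimate has error $r$, then, up to $O(r^2)$ additional contamination, the linear and quadratic statistics of $U$ are sub-exponential and have covariance within $O(r)$ of the identity. This holds even if the original samples have heavy tails. Robust mean estimation for these statistics reduces $r$ by a constant factor, until $r=O(\eps\log(1/\eps))$.

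\paragraph{Sources of the ideas}
Conditioning two replicas on their disagreement set is classical, and~\cite{DKSS21} uses it to prove anti-concentration. Iterated estimation with an approximately known covariance comes from~\cite{CDGW19,DKSS21}. Gaussian side information is the Hubbard--Stratonovich transform, as used in~\cite{BB19,KLR22}. Information increments that remove correlations appear in~\cite{RT12,Eldan20,AM22}. The warm start builds on pseudo-likelihood~\cite{Besag75}, robust gradient methods~\cite{PSuBR20,Sever19} and the small-ball method~\cite{Mendelson15}. Variance bounds like Lemma~\ref{lem:stein} go back to~\cite{Chatterjee07}; see also~\cite{DKY25}.

\subsection{Organization}
Section~\ref{sec:prelims} collects standard tools. Section~\ref{sec:diluted} gives the robust learner for diluted models. We use it to prove Theorem~\ref{thm:main} in Section~\ref{sec:main}, and Theorem~\ref{thm:tv} and Corollary~\ref{cor:ferro} in Section~\ref{sec:tv}. Proposition~\ref{prop:examples} is proved in Appendix~\ref{app:examples}.

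\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $A^\circ$ is $A$ with its diagonal set to zero. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $K$ (in Section~\ref{sec:diluted}, only on $L$) and may change from line to line. We always take $\eps$ smaller than a suitable constant of this kind. Corrupted samples outside the domain of the model are replaced by a fixed point of the domain. We treat convex programs as exactly solvable and Gaussians as exactly samplable; inverse-polynomial accuracy is enough throughout.

\paragraph{Robust Mean Estimation}
We use two known algorithms. By standard repetition, the failure probability of either can be reduced to any $\gamma$ at the cost of a factor $O(\log(1/\gamma))$.

\begin{fact}[\cite{DKK17,SCV18}]\label{fact:bounded-cov}
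Given $\wt O(n/\eps)$ $\eps$-corrupted samples from a distribution on $\R^n$ with covariance at most $\sigma^2I$, one can estimate its mean within $\ell_2$-error $O(\sigma\sqrt\eps)$ in polynomial time, with probability at least $9/10$.
\end{fact}

\begin{fact}[\cite{CDGW19}; see {\cite[Fact~3.3]{DKSS21}}]\label{fact:approx-cov}
Consider a distribution on $\R^n$ whose projections on unit vectors are $O(1)$-sub-exponential, and whose covariance $\Sigma$ satisfies $\|\Sigma-I\|_2\le\tau\le\sqrt\eps$. Given $\wt O(n/\eps^2)$ $\eps$-corrupted samples, one can estimate its mean within $\ell_2$-error $O(\sqrt{\tau\eps}+\eps\log(1/\eps))$ in polynomial time, with probability at least $9/10$.
\end{fact}

\paragraph{Sub-exponential Distributions}
The next fact combines the Hoeffding and Hanson--Wright inequalities (see~\cite{Vershynin18}).

\begin{fact}\label{fact:hw}
Let $\xi$ have independent mean-zero coordinates in $[-2,2]$. Then $\langle b,\xi\rangle+\frac12\xi^TB\xi$ is $O(\|b\|_2+\|B\|_F)$-sub-exponential.
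\end{fact}

\begin{fact}\label{fact:tilt}
There is a universal $\kappa_0>0$ such that the following holds. If $\psi$ has mean zero and is $\kappa$-sub-exponential with $\kappa\le\kappa_0$, then $\ell=e^\psi/\E[e^\psi]$ satisfies $\|\ell-1\|_{L^2}=O(\kappa)$ and $\|\ell-1-\psi\|_{L^2}=O(\kappa^2)$.
\end{fact}

Indeed, $|e^\psi-1-\psi|\le\psi^2e^{|\psi|}$, which has $L^2$ norm $O(\kappa^2)$ by Cauchy--Schwarz. In particular, $\E[e^\psi]=1+O(\kappa^2)$.

\paragraph{Reweighting}
For a distribution $\mu$ and a function $w$ with values in $[0,1]$, let $\mu^w$ be the distribution proportional to $w\cdot\mu$. The following is immediate.

\begin{fact}\label{fact:reweight}
We have $\dtv(\mu,\mu^w)\le1-\E_\mu[w]$. If $\E_\mu[w]\ge1/2$ and $\dtv(\mu,\nu)\le1/4$, then $\dtv(\mu^w,\nu^w)=O(\dtv(\mu,\nu))$.
\end{fact}

\paragraph{Gaussian Channels}
We need upper and lower bounds on the information in a noisy observation (see Appendix~\ref{app:channel}).

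\begin{fact}\label{fact:channel}
Let $F\in\R^n$ be a finitely supported random vector, let $F'$ be an independent copy, and let $G\sim\mathcal N(0,I)$ be independent of both. Then
\[
\tfrac12\E\big[1-e^{-\|F-F'\|_2^2/8}\big]\le\MI(F;F+G)\le\tfrac n2\log\big(1+\tfrac1n\tr\,\cov[F]\big)\le\tfrac12\tr\,\cov[F]\;.
\]
\end{fact}

\paragraph{Basic Properties of Ising Models}
Given the other spins, the mean of a spin is the hyperbolic tangent of its local field. The resulting residuals are well behaved at every temperature. The proof of the following lemma is in Appendix~\ref{app:stein}.

\begin{lemma}\label{lem:stein}
Let $X\sim P_{J,h}$ with $\|J\|_2\le L$ and arbitrary $h$, and let $\zeta=X-\tanh(h+JX)$. Then $\E[\zeta\zeta^T]\preceq(1+L+L^2)I$. Moreover, if $f(x)=b+Bx$ with $B$ symmetric and of zero diagonal, then
\[
\E[\langle\zeta,f(X)\rangle]=0\qquad\text{and}\qquad\E[\langle\zeta,f(X)\rangle^2]\le O_L\big(\E[\|f(X)\|_2^2]+\|B\|_F^2\big)\;.
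\]
\end{lemma}

\section{Robust Parameter Learning of Diluted Ising Models}\label{sec:diluted}

A diluted Ising model is an Ising model on a random set of coordinates. Fix a known center $\bs\in[-1,1]^d$. A parameter is a pair $\theta=(a,\Theta)$, where $a\in\R^d$ and $\Theta$ is symmetric with zero diagonal. Parameters form a Euclidean space with $\|\theta\|^2=\|a\|_2^2+\|\Theta\|_F^2$. We write
\[
f_\theta(s)=a+\Theta(s-\bs)\;.
\]

\begin{condition}\label{cond}
The random vector $S\in\{-1,0,1\}^d$, its support $D=\{i:S_i\ne0\}$, and the parameter $\theta^*=(a^*,\Theta^*)$ satisfy the following, for a constant $L\ge1$.
\begin{enumerate}[itemsep=0pt]
\item Given $D$, the probability of each vector $s\in\{-1,0,1\}^d$ with support $D$ is proportional to $\exp\big(\langle a^*,s\rangle+\frac12(s-\bs)^T\Theta^*(s-\bs)\big)$.
\item $\|\Theta^*\|_2\le L$ and $\max_i|a_i^*|\le L$.
\item $\E[(S-\bs)(S-\bs)^T]\preceq L\,I$.
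\item $\Pr[i,j\in D]\ge1/L$ for all $i,j\in[d]$.
\end{enumerate}
\end{condition}

The distribution of $D$ is otherwise arbitrary. Given $D$, the vector $S_D$ is an Ising model with local fields $f_{\theta^*}(S)_i$. The third item implies
\begin{equation}\label{eq:f}
\E[\|f_\Delta(S)\|_2^2]\lesssim\|\Delta\|^2\quad\text{for every parameter }\Delta\;.
\end{equation}

\begin{theorem}\label{thm:diluted}
Assume Condition~\ref{cond}, and let $\eps<\eps_0(L)$. Given $\wt O_L(d^2/\eps^2)$ $\eps$-corrupted samples of $S$, Algorithm~\ref{alg:diluted} runs in polynomial time and, with probability at least $0.999$, returns $\wh\theta$ with $\|\wh\theta-\theta^*\|=O_L(\eps\log(1/\eps))$.
\end{theorem}

\subsection{Robust Parameter Learning Algorithm}

The algorithm uses two statistics of a sample $S$, both computed at the current estimate $\theta=(a,\Theta)$. The first is the gradient $g(\theta)$ of the log pseudo-likelihood. It is the parameter that satisfies, for all $\Delta$,
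\[
\langle g(\theta),\Delta\rangle=\sum_{i\in D}\big(S_i-\tanh f_\theta(S)_i\big)f_\Delta(S)_i\;.
\]
The second is defined when $\|\Theta\|_2\le L+1$. Let $\Lambda=\Theta+(L+2)I\succeq I$, draw $G\sim\mathcal N(0,I)$, and set
\begin{equation}\label{eq:t}
t=a-\Theta\bs+\Lambda S+\Lambda^{1/2}G,\qquad m_i=\mathbb I[i\in D]\tanh t_i,\qquad\xi=S-m\;.
\end{equation}
Then draw independent signs $U_i\in\{\pm1\}$ with means $\xi_i/2$, and let $\Psi=\big((U_i)_i,(U_iU_j)_{i<j}\big)$.

In Algorithm~\ref{alg:diluted}, $\Omega$ is the convex set of parameters with $\|\Theta\|_2\le L$ and $\max_i|a_i|\le L$. The constants $\gamma_1,\gamma_2,W,\lambda,r_0,C_1,C_2$ depend only on $L$ and are fixed in the proofs.

\begin{algorithm}[ht]
\small
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\eps$, $L$, $\bs$, and $\eps$-corrupted samples of $S$ satisfying Condition~\ref{cond}.}
\Output{$\wh\theta$ with $\|\wh\theta-\theta^*\|=O(\eps\log(1/\eps))$.}
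Draw $N=\wt O(d^2/\eps)$ samples, with gradients $g_1(\cdot),\dots,g_N(\cdot)$. Set $\theta=0$.\\
\For{$O(\log(d/\eps))$ rounds}{
Find $w\in[0,1]^N$ with $\sum_kw_k\ge(1-\sqrt\eps)N$ that minimizes $\big\|\frac1N\sum_kw_k\,g_k(\theta)g_k(\theta)^T\big\|_2$.\\
Replace $\theta$ by the projection of $\theta+\frac{\gamma_1}N\sum_kw_k\,g_k(\theta)$ onto $\Omega$.
}
Set $r=r_0$.\\
\For{$O(\log(1/\eps))$ rounds}{
Compute $\Psi$ at $\theta$ for $\wt O(d^2/\eps^2)$ fresh samples.\\
Apply Fact~\ref{fact:approx-cov} with contamination rate $\eps+C_1r^2$. View the output as a vector $\wh\mu_1$ and a symmetric matrix $\wh\mu_2$ with zero diagonal.\\
Replace $\theta$ by $\theta+\gamma_2(\wh\mu_1,W\wh\mu_2)$, and $r$ by $(1-\lambda)r+C_2\eps\log(1/\eps)$.
}
\Return{$\theta$.}
\caption{Robust parameter estimation for diluted Ising models}\label{alg:diluted}
\end{algorithm}

Each loop is analyzed by one lemma.

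\begin{lemma}[Warm Start]\label{lem:warm}
With probability at least $1-10^{-4}$, the first loop ends with $\|\theta-\theta^*\|=O(\eps^{1/4})$.
\end{lemma}

\begin{lemma}[Iterative Refinement]\label{lem:refine}
Suppose that a round of the second loop starts with $\|\theta-\theta^*\|\le r\le r_0$. Then, with probability at least $1-\eps$, it ends with $\|\theta-\theta^*\|\le(1-\lambda)r+C_2\eps\log(1/\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diluted}]
For small $\eps$, Lemma~\ref{lem:warm} gives $\|\theta-\theta^*\|\le r_0$, and the update of $r$ preserves $r\le r_0$. By Lemma~\ref{lem:refine}, the invariant $\|\theta-\theta^*\|\le r$ holds in all rounds, except with probability $O(\eps\log(1/\eps))$. At the end, $r=O(\eps\log(1/\eps))$. The weights and the projections are solutions of semidefinite programs, so the running time is polynomial.
\end{proof}

\subsection{Decoupling and Anti-concentration}

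Let $v_i=\mathbb I[i\in D](1-m_i^2)\in[0,1]$.

\begin{lemma}\label{lem:decouple}
Let $\Delta=(b,B)=\theta^*-\theta$ satisfy $\|\Delta\|\le1$. Given $(D,t)$, the probability of each $s$ with support $D$ is proportional to
\[
\exp\Big(\langle t+b,s\rangle+\tfrac12(s-\bs)^TB(s-\bs)\Big)\;.
\]
Moreover, there is $c_1=c_1(L)>0$ such that $\E[v_iv_j]\ge c_1$ for all $i,j\in[d]$.
\end{lemma}

\begin{proof}
Let $y=\Lambda S+\Lambda^{1/2}G$. As a function of $s$, the density of $y$ given $S=s$ is proportional to $\exp(\langle y,s\rangle-\frac12s^T\Lambda s)$. Given $D$, we have
\[
\tfrac12s^T\Lambda s=\tfrac12(s-\bs)^T\Theta(s-\bs)+\langle\Theta\bs,s\rangle+\text{const}\;.
\]
Bayes' rule gives the first claim. For the second, note that $t=f_\theta(S)+(L+2)S+\Lambda^{1/2}G$, so $\E[t_i^2]=O(1)$. By Markov's inequality, for a large enough $C$ the event that $i,j\in D$ and $|t_i|,|t_j|\le C$ has probability at least $1/(2L)$. On this event, $v_iv_j\ge\cosh^{-4}C$.
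\end{proof}

\begin{lemma}\label{lem:smallball}
There are $p,c,C>0$ such that, for every $i\in[d]$ and every unit vector $(u_0,u)\in\R\times\R^d$,
\[
\Pr\big[\,i\in D,\ |f_{\theta^*}(S)_i|\le C,\ |u_0+\langle u,S-\bs\rangle|\ge c\,\big]\ge p\;.
\]
\end{lemma}

\begin{proof}
Let $F=u_0+\langle u,S-\bs\rangle$. It suffices to bound $\Pr[i\in D,|F|\ge c]$ below by a constant, because $\E[f_{\theta^*}(S)_i^2]=O(1)$ and we may then choose $C$ large.

Suppose that $\|u\|_2\le1/(6L)$. Then $|u_0|\ge1/2$, and $\Pr[|\langle u,S-\bs\rangle|>1/4]\le16L\|u\|_2^2\le1/(2L)$. Hence $\Pr[i\in D,|F|\ge1/4]\ge1/(2L)$.

Otherwise, apply Lemma~\ref{lem:decouple} with $\theta=\theta^*$. Given $(D,t)$, the coordinates of $S$ are independent, and $F$ has variance $\sigma^2=\sum_ju_j^2v_j\le1$. We have
\[
\E\big[\mathbb I[i\in D]\,\sigma^2\big]\ge\sum_ju_j^2\,\E[v_iv_j]\ge c_1/(36L^2)=:2c'\;.
\]
So with probability at least $c'$, both $i\in D$ and $\sigma^2\ge c'$. Fix such a pair $(D,t)$, and let $\bar F$ be the conditional mean of $F$. The conditional second moment of $F$ is at least $\bar F^2+c'$, and its fourth moment is $O(\bar F^4+1)$. By the Paley--Zygmund inequality, $F^2\ge c'/2$ with constant conditional probability.
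\end{proof}

\subsection{Implementing the Warm Start}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Couple the input with independent clean samples $S_1,\dots,S_N$, so that each input sample differs from its clean version with probability at most $\eps$, independently. Let $\mathcal G$ be the set of indices where they agree, and let $\wh\E$ denote the average over the clean samples. With probability at least $1-10^{-4}$, we have $|\mathcal G|\ge(1-2\eps)N$ and the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\wh\E[\|f_\Delta(S)\|_2^2]\lesssim\|\Delta\|^2$ and $\wh\E[\langle g(\theta^*),\Delta\rangle^2]\lesssim\|\Delta\|^2$ for all $\Delta$.
\item $\|\wh\E[g(\theta^*)]\|\le\sqrt\eps$.
\item Every event in Lemma~\ref{lem:smallball} has empirical probability at least $p/2$.
\end{enumerate}
To see this, apply Lemma~\ref{lem:stein} given $D$, and then~\eqref{eq:f}. This shows that $g(\theta^*)$ has mean zero and covariance $O(1)\cdot I$, in a space of dimension at most $d^2$. So (ii) follows from Markov's inequality. Since $\|g(\theta^*)\|^2=O(d^2)$ and $\|S-\bs\|_2^2=O(d)$, item (i) follows from the matrix Chernoff bound. For each $i$, the events in (iii) form a class of VC dimension $O(d)$, which gives (iii).

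Consider a round that starts at $\theta\in\Omega$. Let $\Delta=\theta^*-\theta$ and $r=\|\Delta\|$. For a clean sample and any $\Delta'$,
\begin{equation}\label{eq:mono}
\langle g(\theta)-g(\theta^*),\Delta'\rangle=\sum_{i\in D}\Big(\tanh f_{\theta^*}(S)_i-\tanh\big(f_{\theta^*}(S)_i-f_\Delta(S)_i\big)\Big)f_{\Delta'}(S)_i\;.
\end{equation}
This is at most $\|f_\Delta(S)\|_2\|f_{\Delta'}(S)\|_2$ in absolute value.

Let $\sigma^2$ be the minimum value of the program that defines $w$. By (i) and Markov's inequality, the indicator of $\{k\in\mathcal G:\|f_\Delta(S_k)\|_2^2\le Cr^2/\sqrt\eps\}$ is feasible for a large enough $C$. Evaluating the objective there, using (i) and~\eqref{eq:mono}, gives
\[
\sigma^2\lesssim1+r^2/\sqrt\eps\;.
\]
Write $\bar g=\frac1N\sum_kw_kg_k(\theta)$ as $A_1+A_2+A_3$, where
\[
A_1=\frac1N\sum_{k\in\mathcal G}w_kg_k(\theta^*),\qquad A_2=\frac1N\sum_{k\in\mathcal G}w_k\big(g_k(\theta)-g_k(\theta^*)\big),\qquad A_3=\frac1N\sum_{k\notin\mathcal G}w_kg_k(\theta)\;.
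\]
The term $A_1$ is $\wh\E[g(\theta^*)]$ with at most a $\sqrt\eps+2\eps$ fraction of the weight removed. By (i), (ii) and Cauchy--Schwarz, $\|A_1\|\lesssim\eps^{1/4}$. Cauchy--Schwarz also gives $\|A_3\|\le\sqrt{2\eps}\,\sigma\lesssim\sqrt\eps+\eps^{1/4}r$ and, with (i) and~\eqref{eq:mono}, $\|A_2\|\lesssim r$.

Next we show that $\langle A_2,\Delta\rangle\gtrsim r^2$. For $\Delta'=\Delta$, every summand in~\eqref{eq:mono} is nonnegative. Write $\Delta=(b,B)$ and $r_i^2=b_i^2+\sum_jB_{ij}^2$. Then $\sum_ir_i^2=r^2$, and $r_i\le3L$ because $\theta,\theta^*\in\Omega$. By (iii), for each $i$ the samples of $\mathcal G$ with $i\in D$, $|f_{\theta^*}(S)_i|\le C$ and $|f_\Delta(S)_i|\ge cr_i$ have total weight at least $(p/2-\sqrt\eps-2\eps)N\ge pN/4$. For $|x|\le C$ we have $(\tanh x-\tanh(x-y))\,y\gtrsim\min(y^2,1)$. So on these samples the $i$-th summand is $\Omega(r_i^2)$, and we sum over $i$.

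Altogether, for small $\eps$,
\[
\langle\bar g,\Delta\rangle\ge cr^2-C\eps^{1/4}r\qquad\text{and}\qquad\|\bar g\|\le C(r+\eps^{1/4})\;.
\]
For a small enough constant $\gamma_1$, this gives $\|\Delta-\gamma_1\bar g\|^2\le(1-c')r^2+C'\sqrt\eps$. Projecting onto $\Omega$ does not increase the distance to $\theta^*$. Initially $r^2=O(d)$, so after $O(\log(d/\eps))$ rounds we have $r^2=O(\sqrt\eps)$.
\end{proof}

\subsection{Implementing the Iterative Refinement Steps}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $\Delta=(b,B)=\theta^*-\theta$, so that $\|\Delta\|\le r\le r_0\le1$. Given $(D,t)$, let $\nu$ be the product distribution with mean $m$ on the vectors with support $D$. Under $\nu$, the $\xi_i$ are independent with mean zero and variance $v_i$. By Lemma~\ref{lem:decouple}, the true conditional distribution of $S$ has density $\ell=e^\psi/\E_\nu[e^\psi]$ with respect to $\nu$, where
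\[
\psi=\langle q,\xi\rangle+\tfrac12\xi^TB\xi\qquad\text{and}\qquad q=b+B(m-\bs)\;.
\]
Note that $q$ is a function of $(D,t)$, and that $\E_\nu[\psi]=0$.

\emph{Step 1: $q$ is small on average.} Given $(D,t)$, the vector $S_D$ is an Ising model whose interaction matrix is a submatrix of $B$ and whose local fields are $t_i+f_\Delta(S)_i$. Let $\zeta$ be its vector of residuals, extended by zero outside $D$. Then $\E[\zeta\zeta^T]\preceq3I$ by Lemma~\ref{lem:stein}, and $\|\xi-\zeta\|_2\le\|f_\Delta(S)\|_2$. Writing $m-\bs=(S-\bs)-\zeta-(\xi-\zeta)$ and using~\eqref{eq:f}, we get
\begin{equation}\label{eq:q}
\E[\|q-b\|_2^2]=\E[\|B(m-\bs)\|_2^2]\lesssim\|B\|_F^2\;.
\end{equation}
Hence $\kappa=\|q\|_2+\|B\|_F$ satisfies $\E[\kappa^2]\lesssim\|\Delta\|^2\le r^2$. Call $(D,t)$ \emph{good} if $\kappa$ is below a universal constant, chosen so that Facts~\ref{fact:hw} and~\ref{fact:tilt} give
\[
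\|\ell-1\|_{L^2(\nu)}\lesssim\kappa\qquad\text{and}\qquad\|\ell-1-\psi\|_{L^2(\nu)}\lesssim\kappa^2\;.
\]
Let $\Psi'$ equal $\Psi$ when $(D,t)$ is good, and let it be computed from a uniformly random $U$ otherwise. Then $\Pr[\Psi'\ne\Psi]\lesssim r^2$. So the algorithm sees $(\eps+C_1r^2)$-corrupted samples of $\Psi'$, if $C_1$ is large enough.

\emph{Step 2: the distribution of $\Psi'$.} Under $\nu$, the $U_i$ are independent with mean zero, so $U$ is uniform. The coordinates of $\Psi$ are therefore orthonormal with mean zero. By Fact~\ref{fact:hw}, $\langle z,\Psi\rangle$ is $O(1)$-sub-exponential under $\nu$ for each unit vector $z$. By independence,
\[
\E_\nu[U_i\psi]=\tfrac12\E_\nu[\xi_i\psi]=\tfrac12v_iq_i,\qquad\E_\nu[U_iU_j\psi]=\tfrac14\E_\nu[\xi_i\xi_j\psi]=\tfrac14v_iv_jB_{ij}\quad(i\ne j)\;.
\]
Fix a good $(D,t)$. Bessel's inequality and Cauchy--Schwarz give
\begin{align*}
\big\|\E[\Psi\mid D,t]-\E_\nu[\Psi\psi]\big\|_2&\le\|\ell-1-\psi\|_{L^2(\nu)}\lesssim\kappa^2\;,\\
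\big|\E[\langle z,\Psi\rangle^2\mid D,t]-1\big|&\le\|\ell-1\|_{L^2(\nu)}\,\E_\nu[\langle z,\Psi\rangle^4]^{1/2}\lesssim\kappa\;,\\
\Pr\big[|\langle z,\Psi\rangle|>x\mid D,t\big]&\le\|\ell\|_{L^2(\nu)}\,\Pr_\nu\big[|\langle z,\Psi\rangle|>x\big]^{1/2}\lesssim e^{-cx}\;.
\end{align*}
If $(D,t)$ is not good, the final bounds in all three lines hold for $\Psi'$, since then $\|\E_\nu[\Psi\psi]\|_2\le\kappa\lesssim\kappa^2$. Now average over $(D,t)$. The mean of $\Psi'$ is within $O(r^2)$ of $(\mu_1,\mu_2)$, where
\[
(\mu_1)_i=\tfrac12\E[v_iq_i],\qquad(\mu_2)_{ij}=\tfrac14\E[v_iv_j]\,B_{ij},\qquad\|(\mu_1,\mu_2)\|\lesssim\|\Delta\|\;.
\]
Also, $\Psi'$ has $O(1)$-sub-exponential projections, and its covariance is within $\tau=O(r)$ of the identity. For large $C_1$ we have $\tau\le\sqrt{\eps+C_1r^2}$, so Fact~\ref{fact:approx-cov} applies. With probability at least $1-\eps$,
\begin{equation}\label{eq:est}
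\|(\wh\mu_1,\wh\mu_2)-(\mu_1,\mu_2)\|\lesssim\sqrt{r\eps}+r^{3/2}+\eps\log(1/\eps)\;.
\end{equation}

\emph{Step 3: contraction.} Let $H=(\mu_1,W\mu_2)$. By Lemma~\ref{lem:decouple}, $\E[v_iv_j]\ge c_1$ and $\E[v_i]\ge c_1$. Together with~\eqref{eq:q}, this gives
\[
\langle H,\Delta\rangle\ge\tfrac{c_1}2\|b\|_2^2-C\|b\|_2\|B\|_F+\tfrac{Wc_1}4\|B\|_F^2\ge\tfrac{c_1}4\|\Delta\|^2\;,
\]
if the constant $W$ is large enough. Since $\|H\|\lesssim\|\Delta\|$, there are constants $\gamma_2,\lambda\in(0,1/2)$ with $\|\Delta-\gamma_2H\|\le(1-2\lambda)\|\Delta\|$. By~\eqref{eq:est}, the error after the round is at most
\[
(1-2\lambda)r+C\big(\sqrt{r\eps}+r^{3/2}+\eps\log(1/\eps)\big)\;.
\]
No constant so far depends on $r_0$, so we may choose $r_0$ with $C\sqrt{r_0}\le\lambda/2$. Finally, $C\sqrt{r\eps}\le\lambda r/2+O(\eps)$, and the lemma follows.
\end{proof}

\section{Robustly Learning Ising Models with Many Phases}\label{sec:main}

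We now prove Theorem~\ref{thm:main} by a reduction to Theorem~\ref{thm:diluted}. Let $P=P_{J,h}$, let $Q$ be the corrupted distribution, and let $Z$ be as in Definition~\ref{def:entropy}.

For a subspace $V\subseteq\R^d$ with orthogonal projection $\Pi$, let $Y=Y_V=\Pi X+G$, where $G$ is a standard Gaussian on $V$ independent of $(X,Z)$. Let $P^{(2)}$ be the distribution of $(Y,X,X')$, where $X\sim P$ and $X'$ is a conditionally independent copy of $X$ given $Y$. Define $Q^{(2)}$ in the same way. We write $S=(X-X')/2$, and $D$ for its support.

\subsection{Coupled Replicas}

\begin{lemma}\label{lem:replicas}
Under $P^{(2)}$, given $Y$ and $D$, the probability of each $s$ with support $D$ is proportional to $\exp(s^T(J-\Pi)s)$. Moreover, there is $p_1=p_1(K)>0$ such that $\Pr[i,j\in D]\ge p_1$ for all $V$ and all $i,j$.
\end{lemma}

\begin{proof}
Let $A=(J-\Pi)^\circ$. By Bayes' rule, given $Y$ the vectors $X,X'$ are independent samples from $P_{A,h+Y}$. Put $x=z+s$ and $x'=z-s$. The probability of $(x,x')$ is proportional to $\exp(z^TAz+2\langle h+Y,z\rangle+s^TAs)$. Given $z$, the vector $s$ ranges over all sign patterns on $D=\{i:z_i=0\}$. This proves the first claim, since the diagonal of $\Pi$ contributes a constant given $D$.

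For the second claim it is enough to take $i\ne j$. The local field of $X$ at $i$, given $Y$, is $(h+JX)_i+G_i+\Pi_{ii}X_i$. It has second moment $O(1)$. Given $Y$ and the other coordinates of $X$, the pair $(X_i,X_j)$ has probabilities proportional to $\exp(\phi_ix_i+\phi_jx_j+A_{ij}x_ix_j)$. Here $\phi_i,\phi_j$ differ from the local fields by $|A_{ij}|\le K+1$. So with probability at least $3/4$, all four values of the pair have conditional probability at least a constant $c$. The same holds for $X'$, and both hold together with probability at least $1/2$. Given $Y$ and the other coordinates of $X$ and $X'$, the two pairs are independent. Hence $\Pr[i,j\in D]\ge c/2$.
\end{proof}

We fix the parameters
\[
\delta=\frac{p_1}8,\qquad\rho=\frac{\delta}{10^4K},\qquad n_0=\Big\lceil\frac{2\cdot10^6R}\delta\Big\rceil+1,\qquad T=\Big\lceil2e^{4(R+Kn_0)/\delta}\log(4/\delta)\Big\rceil=e^{O(R+1)}\;.
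\]
We generate replicas with the following \emph{pair sampler}. Draw $X\sim Q$ and form $Y$. Then draw up to $T$ further samples $x\sim Q$, accepting each with probability $\exp(-\|Y-\Pi x\|_2^2/2)$. Call the first accepted sample $X'$, and output $S$. If none is accepted, start again.

\begin{lemma}\label{lem:sampler}
Let $\dim V\le n_0$. Each attempt of the pair sampler succeeds with probability at least $1/2$. There is a function $\pi(Y)\in[0,1]$ with $\E_{P^{(2)}}[\pi]\ge1-\delta$ such that the output is within total variation distance $O(\eps)$ of $\mu$, the distribution of $S$ under $P^{(2)}$ reweighted by $\pi$.
\end{lemma}

\begin{proof}
Let $n=\dim V$ and $a_Q(y)=\E_{x\sim Q}[\exp(-\|y-\Pi x\|_2^2/2)]$, and define $a_P$ likewise. These are $(2\pi)^{n/2}$ times the densities of $Y$ under $Q^{(2)}$ and $P^{(2)}$. Given $(X,Y)$, an attempt succeeds with probability $\pi(Y)=1-(1-a_Q(Y))^T$, and then $X'$ has distribution $Q(\cdot\mid Y)$. So a successful attempt is distributed as $Q^{(2)}$ reweighted by $\pi$.

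The two distributions of $(Y,X)$ are at distance at most $\eps$. By the triangle inequality, $\E_{P^{(2)}}[\dtv(P(\cdot\mid Y),Q(\cdot\mid Y))]\le2\eps$. Therefore $\dtv(P^{(2)},Q^{(2)})\le3\eps$. By Fact~\ref{fact:reweight}, it remains to show that $\E_{P^{(2)}}[\pi]\ge1-\delta$.

Under $P^{(2)}$, the information $\MI(X;Y)$ is the differential entropy of $Y$ minus that of $G$. Using Fact~\ref{fact:channel} given $Z$, we get
\[
\E[-\log a_P(Y)]=\MI(X;Y)+\tfrac n2\le\MI(X;Z)+\MI(X;Y\mid Z)+\tfrac n2\le R+\tfrac{Kn}2+\tfrac n2\le R+Kn_0\;.
\]
Since $a_P\le1$, Markov's inequality gives $a_P(Y)\ge e^{-4(R+Kn_0)/\delta}$ except with probability $\delta/4$. Also $a_Q(Y)\ge a_P(Y)/2$ except with probability $2\eps$, because the two densities are $\eps$-close. When both hold, $\pi(Y)\ge1-\delta/4$. So $\E[\pi]\ge1-\delta/2-2\eps\ge1-\delta$.
\end{proof}

\subsection{Damping the Large Eigenvalues}

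For a distribution $\nu$ on $\{-1,0,1\}^d$ and a matrix $\Gamma\succeq0$, let $\alpha_\nu(\Gamma)=\E_\nu[\exp(-S^T\Gamma S)]$. Let $\nu_\Gamma$ be $\nu$ reweighted by $\exp(-s^T\Gamma s)$. The function $-\log\alpha_\nu$ is concave, so the following maximizer can be computed efficiently for an empirical distribution.

\begin{lemma}\label{lem:damping}
Let $\rho'>0$ and $0<\delta'\le1/2$. Let $\Gamma=\mathrm{Damp}(\nu,\rho',\delta')$ denote a maximizer of
\[
-\log\alpha_\nu(\Gamma)-\frac{2\delta'}{\rho'}\,\tr\,\Gamma\qquad\text{subject to}\qquad\Gamma\succeq0,\quad\tr\,\Gamma\le\rho'\;.
\]
If $\alpha_\nu(\Gamma)\ge1-\delta'$, then $\E_{\nu_\Gamma}[SS^T]\preceq(2\delta'/\rho')\,I$.
\end{lemma}

\begin{proof}
The objective vanishes at the zero matrix, so $(2\delta'/\rho')\tr\,\Gamma\le-\log(1-\delta')<2\delta'$. Hence $\tr\,\Gamma<\rho'$, and $uu^T$ is a feasible direction for every unit vector $u$. The derivative in this direction is $\E_{\nu_\Gamma}[\langle u,S\rangle^2]-2\delta'/\rho'$, and it cannot be positive.
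\end{proof}

When the hypothesis of Lemma~\ref{lem:damping} fails, we can learn something about $Z$.

\begin{lemma}\label{lem:progress}
Let $\Gamma=\sum_l\lambda_le_le_l^T$ be the spectral decomposition of a PSD matrix with $\tr\,\Gamma\le\rho$ and $\E_{P^{(2)}}[1-\exp(-S^T\Gamma S)]\ge\delta/4$. Let $u=\sum_l\sigma_l\sqrt{\lambda_l}\,e_l$ with independent uniform signs $\sigma_l$, and let $V'=V+\R u$. Then
\[
\E_u\big[\MI(Z;Y_{V'})\big]\ge\MI(Z;Y_V)+\delta/2000\;.
\]
\end{lemma}

\begin{proof}
Fix $u$ and let $u'=(I-\Pi)u$. Then $\|u'\|_2^2\le\|u\|_2^2=\tr\,\Gamma\le\rho\le1$. Let $F=\langle u',X\rangle+g$, with an independent $g\sim\mathcal N(0,1)$. The pair $(Y_V,F)$ can be generated from $Y_{V'}$ by scaling down its coordinate along $u'$ and adding noise. Since $Z$ and $(Y_V,F)$ are independent given $X$,
\[
\MI(Z;Y_{V'})-\MI(Z;Y_V)\ge\MI(Z;F\mid Y_V)=\MI(X;F\mid Y_V)-\MI(X;F\mid Y_V,Z)\;.
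\]
By Fact~\ref{fact:channel}, the last term is at most $\frac12\E[\var[\langle u',X\rangle\mid Y_V,Z]]\le\frac12\E[\var[\langle u',X\rangle\mid Z]]\le K\rho/2$. By the same fact,
\[
\MI(X;F\mid Y_V)\ge\tfrac12\E\big[1-e^{-\langle u',S\rangle^2/2}\big]\ge\tfrac16\E\big[\min(\langle u',S\rangle^2,1)\big]\;.
\]
Both $Y_V-\Pi X$ and $Y_V-\Pi X'$ are standard Gaussians on $V$, and $\Pi S$ is half their difference. So $\E[\langle u,\Pi S\rangle^2]\le\rho$, which gives
\[
\E\big[\min(\langle u',S\rangle^2,1)\big]\ge\tfrac12\E\big[\min(\langle u,S\rangle^2,1)\big]-\rho\;.
\]
For fixed $s$, the quantity $\langle u,s\rangle$ is a Rademacher sum of variance $s^T\Gamma s$. By the Paley--Zygmund inequality, $\langle u,s\rangle^2\ge s^T\Gamma s/2$ with probability at least $1/12$. Hence $\E_u[\min(\langle u,s\rangle^2,1)]\ge(1-e^{-s^T\Gamma s})/24$. The expected gain is therefore at least $\frac16(\frac\delta{192}-\rho)-\frac{K\rho}2\ge\frac\delta{2000}$.
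\end{proof}

\subsection{The Reduction}

\begin{algorithm}[ht]
\small
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$\eps$, $K$, $R$, and $\eps$-corrupted samples from $P_{J,h}$.}
\Output{$\wh J$ with $\|\wh J-J\|_F=O(\eps\log(1/\eps))$.}
Set $V=\{0\}$.\\
\For{at most $n_0$ rounds}{
Let $\wh\mu$ be the empirical distribution of $O((d^2+\log n_0)/\eps^2)$ outputs of the pair sampler for $V$.\\
Compute $\Gamma=\mathrm{Damp}(\wh\mu,\rho,\delta)$.\\
\lIf{$\alpha_{\wh\mu}(\Gamma)\ge1-\delta$}{leave the loop}
Draw $u$ from $\Gamma$ as in Lemma~\ref{lem:progress}, and replace $V$ by $V+\R u$.
}
Draw fresh outputs $S$ of the pair sampler, and keep each with probability $\exp(-S^T\Gamma S)$.\\
Run Algorithm~\ref{alg:diluted} on the kept samples, with $\bs=0$ and contamination rate $O(\eps)$, to get $(\wh a,\wh\Theta)$.\\
\Return{$\wh J=\frac12\wh\Theta+(\Pi+\Gamma)^\circ$.}
\caption{Robust estimation of the interaction matrix}\label{alg:main}
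\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. In each round, let $\mu$ and $\pi$ be as in Lemma~\ref{lem:sampler}. We have $\alpha_\nu(\Gamma)=\int_0^\infty e^{-x}\,\Pr_\nu[S^T\Gamma S\le x]\,dx$, and the sets $\{s:s^T\Gamma s\le x\}$ have VC dimension $O(d^2)$. By uniform convergence and Lemma~\ref{lem:sampler}, with probability at least $0.999$ every round satisfies
\begin{equation}\label{eq:uniform}
\sup_{\Gamma'\succeq0}|\alpha_{\wh\mu}(\Gamma')-\alpha_\mu(\Gamma')|=O(\eps)\;.
\end{equation}

\emph{The test is passed in some round.} Call a round \emph{productive} if~\eqref{eq:uniform} holds and $\alpha_{\wh\mu}(\Gamma)<1-\delta$. In such a round,
\[
\E_{P^{(2)}}[1-\exp(-S^T\Gamma S)]\ge\E_{P^{(2)}}[\pi]\cdot(1-\alpha_\mu(\Gamma))\ge\delta/4\;.
\]
By Lemma~\ref{lem:progress}, the quantity $\MI(Z;Y_V)$ then grows by at least $\delta/2000$ in conditional expectation. This quantity starts at zero, never decreases, and is at most $\MI(Z;X)\le R$ for every subspace. So the expected number of productive rounds is at most $2000R/\delta$, and the probability that all $n_0$ rounds are productive is at most $0.001$. From now on, fix a round in which~\eqref{eq:uniform} holds and the algorithm leaves the loop.

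\emph{The kept samples are close to a diluted model.} By~\eqref{eq:uniform}, $\alpha_\mu(\Gamma)\ge1-2\delta$. By Fact~\ref{fact:reweight}, the kept samples are $O(\eps)$-corrupted samples from $\mu_\Gamma$. The second moments of $\mu_\Gamma$ may still be large, because the adversary can delete a rare phase from the data. We deal with this by damping a second time, in the analysis only.

Lemma~\ref{lem:damping} gives $\E_{\wh\mu_\Gamma}[SS^T]\preceq(2\delta/\rho)I$. Since $e^{-x}\ge1-x$, every $\Gamma'\succeq0$ with $\tr\,\Gamma'\le\eps$ satisfies $\alpha_{\wh\mu}(\Gamma+\Gamma')\ge(1-2\delta\eps/\rho)\,\alpha_{\wh\mu}(\Gamma)$. By~\eqref{eq:uniform}, there is a constant $C_3$ such that all these $\Gamma'$ satisfy
\[
\alpha_{\mu_\Gamma}(\Gamma')=\frac{\alpha_\mu(\Gamma+\Gamma')}{\alpha_\mu(\Gamma)}\ge1-C_3\eps\;.
\]
Take $\Gamma'=\mathrm{Damp}(\mu_\Gamma,\eps,C_3\eps)$ and $\mu^*=\mu_{\Gamma+\Gamma'}$. By Lemma~\ref{lem:damping} and Fact~\ref{fact:reweight},
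\[
\E_{\mu^*}[SS^T]\preceq2C_3\,I\qquad\text{and}\qquad\dtv(\mu^*,\mu_\Gamma)\le C_3\eps\;.
\]
So the kept samples are also $O(\eps)$-corrupted samples from $\mu^*$.

We check Condition~\ref{cond} for $\mu^*$. The weight $\pi$ depends only on $Y$, and the conditional distribution in Lemma~\ref{lem:replicas} does not depend on $Y$. So the first item holds with
\[
\bs=0,\qquad a^*=0,\qquad\Theta^*=2(J-\Pi-\Gamma-\Gamma')^\circ\;.
\]
We have $\|\Theta^*\|_2=O(K)$, which is the second item. The third was shown above. For the fourth, $\Pr_{\mu^*}[i,j\in D]\ge p_1-\delta-2\delta-C_3\eps\ge p_1/2$. Thus the condition holds with a constant $L$ that depends only on $K$.

\emph{Conclusion.} By Theorem~\ref{thm:diluted}, with probability at least $0.999$,
\[
\|\wh J-J\|_F\le\tfrac12\|\wh\Theta-\Theta^*\|_F+\|\Gamma'\|_F=O(\eps\log(1/\eps))\;,
\]
where we used $\|\Gamma'\|_F\le\tr\,\Gamma'\le\eps$. Each attempt of the pair sampler uses at most $T+1$ samples and succeeds with probability at least $1/2$. Each of the final outputs is kept with probability at least $1/2$. So $e^{O(R)}\cdot\wt O(d^2/\eps^2)$ samples suffice with probability at least $0.999$, and we stop if they run out. The total failure probability is below $1/100$, and the running time is polynomial in the number of samples.
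\end{proof}

\section{Robustly Learning Ising Models in Total Variation Distance}\label{sec:tv}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The tail bound with $B=0$ gives $\cov[X]\preceq O(1)\cdot I$. Using Fact~\ref{fact:bounded-cov} and clipping the coordinates, we obtain $\bs\in[-1,1]^d$ with $\|\bs-\mu\|_2\le1$, with probability at least $0.999$. Then $S=X$ satisfies Condition~\ref{cond} with $D=[d]$, $\Theta^*=J$, $a^*=h+J\bs$ and $L=O(1)$. Indeed, $|a_i^*|\le|(h+J\mu)_i|+K\le2K$, and $\E[(X-\bs)(X-\bs)^T]\preceq\cov[X]+I$.

Run Algorithm~\ref{alg:diluted} on fresh samples to get $(\wh a,\wh\Theta)$, and output $\wh J=\wh\Theta$ and $\wh h=\wh a-\wh J\bs$. Let $(b,B)=(\wh a-a^*,\wh J-J)$. The density of $P_{\wh J,\wh h}$ with respect to $P_{J,h}$ is proportional to $e^\psi$, where
\[
\psi(x)=\langle b+B(\mu-\bs),x\rangle+\tfrac12(x-\mu)^TB(x-\mu)\;.
\]
By the hypothesis and Theorem~\ref{thm:diluted}, $\psi(X)$ is $O(\eps\log(1/\eps))$-sub-exponential. The total variation distance is half the $L^1$ distance between this density and $1$. So Fact~\ref{fact:tilt}, applied to $\psi-\E[\psi]$, completes the proof.
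\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ferro}]
Let $\Sigma=\cov[X]$, let $X'$ be an independent copy of $X$, and put $Y^\pm=(X\pm X')/\sqrt2$. Let $G,G'\sim\mathcal N(0,\Sigma)$ be independent. For a multiset $A$ of indices, write $x^A=\prod_{i\in A}x_i$. We use three classical inequalities for zero-field ferromagnets (see~\cite[Chapter~4]{GJ87} for the first two).
\begin{itemize}[itemsep=0pt]
\item Griffiths: $\E[X^A]$ is nonnegative and nondecreasing in each coupling.
\item Ginibre and Lebowitz~\cite{Lebowitz74}: $0\le\E[(Y^-)^A(Y^+)^{A'}]\le\E[(Y^-)^A]\,\E[(Y^+)^{A'}]$.
\item Newman~\cite{Newman75}: $\E[X^A]\le\E[G^A]$.
\end{itemize}
The first gives $\Sigma_{ij}\ge\tanh J_{ij}\gtrsim J_{ij}\ge0$. Hence $\|J\|_2\lesssim\|\Sigma\|_2\le K$, and the model is $O(1)$-bounded.

Since $X'$ is symmetric, $Y^-$ and $Y^+$ have the same distribution. Expanding $(Y^+)^A$ and applying the first and third inequalities gives $\E[(Y^\pm)^A]\le\E[G^A]$. Let $F(x)=\frac12x^TBx$, so that $F(X)-F(X')=(Y^-)^TBY^+$. Let $|B|$ be the entrywise absolute value of $B$. By Jensen's inequality and a comparison of monomials, for every integer $k\ge1$,
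\[
\E\big[(F(X)-\E[F(X)])^{2k}\big]\le\E\big[((Y^-)^TBY^+)^{2k}\big]\le\E\big[(G^T|B|G')^{2k}\big]\le(CkK\|B\|_F)^{2k}\;.
\]
The last step is the standard moment bound for a Gaussian bilinear form. In the same way, $\E[\langle b,X\rangle^{2k}]\le\E[\langle|b|,G\rangle^{2k}]\le(CkK\|b\|_2^2)^k$. These bounds give the tail hypothesis of Theorem~\ref{thm:tv}, with a constant that depends only on $K$.
\end{proof}

\begin{thebibliography}{DKKLMS16}
\small

\bibitem[AG24]{AG24} A.~El Alaoui and J.~Gaitonde. Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. \emph{Electron. Commun. Probab.}, 29, 2024.

\bibitem[AM22]{AM22} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 68, 2022.

\bibitem[BB19]{BB19} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.

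\bibitem[Bes75]{Besag75} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24, 1975.

\bibitem[Bre15]{Bresler15} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015.

\bibitem[CDGW19]{CDGW19} Y.~Cheng, I.~Diakonikolas, R.~Ge, and D.~P. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. In \emph{COLT}, 2019.

\bibitem[CDKS18]{CDKS18} Y.~Cheng, I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Robust learning of fixed-structure Bayesian networks. In \emph{NeurIPS}, 2018.

\bibitem[Cha07]{Chatterjee07} S.~Chatterjee. Estimation in spin glasses: A first step. \emph{Ann. Statist.}, 35, 2007.

\bibitem[CK24]{CK24} G.~Chandrasekaran and A.~Klivans. Learning the Sherrington--Kirkpatrick model even at low temperature. arXiv:2411.11174, 2024.

\bibitem[DHPT25]{DHPT25} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. In \emph{STOC}, 2025.

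\bibitem[DKK$^+$16]{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.

\bibitem[DKK$^+$17]{DKK17} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Being robust (in high dimensions) can be practical. In \emph{ICML}, 2017.

\bibitem[DKK$^+$19]{Sever19} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. In \emph{ICML}, 2019.

\bibitem[DKS22]{DKS22} I.~Diakonikolas, D.~M. Kane, and Y.~Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. In \emph{COLT}, 2022. arXiv:2206.04589.

\bibitem[DKSS21]{DKSS21} I.~Diakonikolas, D.~M. Kane, A.~Stewart, and Y.~Sun. Outlier-robust learning of Ising models under Dobrushin's condition. In \emph{COLT}, 2021. Numbering follows arXiv:2102.02171.

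\bibitem[DKY25]{DKY25} C.~Daskalakis, V.~Kandiros, and R.~Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.

\bibitem[EKZ22]{EKZ22} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.

\bibitem[Eld20]{Eldan20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem[GHS70]{GHS70} R.~B. Griffiths, C.~A. Hurst, and S.~Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.}, 11, 1970.

\bibitem[GJ87]{GJ87} J.~Glimm and A.~Jaffe. \emph{Quantum Physics: A Functional Integral Point of View}. Springer, second edition, 1987.

\bibitem[GM24]{GM24} J.~Gaitonde and E.~Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. In \emph{STOC}, 2024.

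\bibitem[KLR22]{KLR22} F.~Koehler, H.~Lee, and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In \emph{COLT}, 2022.

\bibitem[KLV24]{KLV24} F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.

\bibitem[KM17]{KM17} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.

\bibitem[KSS18]{KSS18} P.~K. Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.

\bibitem[Leb74]{Lebowitz74} J.~L. Lebowitz. GHS and other inequalities. \emph{Comm. Math. Phys.}, 35, 1974.

\bibitem[LRV16]{LRV16} K.~A. Lai, A.~B. Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

\bibitem[Men15]{Mendelson15} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.

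\bibitem[New75]{Newman75} C.~M. Newman. Gaussian correlation inequalities for ferromagnets. \emph{Z. Wahrsch. Verw. Gebiete}, 33, 1975.

\bibitem[PSBR20a]{PSBR20} A.~Prasad, V.~Srinivasan, S.~Balakrishnan, and P.~Ravikumar. On learning Ising models under Huber's contamination model. In \emph{NeurIPS}, 2020.

\bibitem[PSBR20b]{PSuBR20} A.~Prasad, A.~S. Suggala, S.~Balakrishnan, and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. Ser. B}, 82, 2020.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[RV26]{RV26} A.~Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

\bibitem[SCV18]{SCV18} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.

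\bibitem[Ver18]{Vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[VMLC16]{VMLC16} M.~Vuffray, S.~Misra, A.~Lokhov, and M.~Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In \emph{NeurIPS}, 2016.

\end{thebibliography}

\appendix

\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:prelims}}

\subsection{Proof of Fact~\ref{fact:channel}}\label{app:channel}

The upper bounds hold because the Gaussian maximizes differential entropy for a given total variance. For the lower bound, let $p_F$ be the density of $\mathcal N(F,I)$, let $\bar p=\E[p_F]$, and write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The KL divergence is at least $H^2$, and $H$ is a metric. Therefore
\[
\MI(F;F+G)\ge\E[H^2(p_F,\bar p)]\ge\tfrac14\E[H^2(p_F,p_{F'})]=\tfrac12\E\big[1-e^{-\|F-F'\|_2^2/8}\big]\;.
\]

\subsection{Proof of Lemma~\ref{lem:stein}}\label{app:stein}

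Let $\phi=h+Jx$ and $v_i=1-\tanh^2\phi_i$. Let $x^{(i)}$ be $x$ with coordinate $i$ flipped, and put $\partial_iF(x)=x_i(F(x)-F(x^{(i)}))/2$. Every $F$ equals $x_i\partial_iF$ plus a function that does not depend on $x_i$. Conditioning on the other coordinates therefore gives
\[
\E[\zeta_iF]=\E[v_i\,\partial_iF]\;.
\]
Take $F=\langle\zeta,f\rangle$. Since $f_i$ does not depend on $x_i$, we get $\E[F]=0$ and
\begin{equation}\label{eq:stein}
\E[F^2]=\sum_i\E[v_if_i\,\partial_iF]\le\E\big[\|f\|_2\,\|\partial F\|_2\big]\;.
\end{equation}
Let $M_{ij}=\partial_i\tanh\phi_j$, so that $|M_{ij}|\le|J_{ij}|$. We use the product rule $\partial_i(\zeta_jf_j)=\zeta_j\,\partial_if_j+f_j(x^{(i)})\,\partial_i\zeta_j$, together with $f_j(x^{(i)})=f_j-2x_iB_{ij}$. It gives
\[
\partial_iF=f_i+(B\zeta)_i-(Mf)_i+2x_i\sum_jM_{ij}B_{ij}\;.
\]
Since $|\tanh''|\le1$, Taylor's theorem gives $|M_{ij}-J_{ij}v_j|\le J_{ij}^2$. The matrix $(J_{ij}^2)$ has row and column sums at most $L^2$, so $\|M\|_2\le L+L^2$. Each row of $M$ has Euclidean norm at most $L$. Hence
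\[
\|\partial F\|_2\le(1+L+L^2)\|f\|_2+\|B\zeta\|_2+2L\|B\|_F\;.
\]
For $B=0$, inequality~\eqref{eq:stein} now gives $\E[\zeta\zeta^T]\preceq(1+L+L^2)I$. It follows that $\E[\|B\zeta\|_2^2]\le(1+L+L^2)\|B\|_F^2$ for every $B$. The general bound follows from~\eqref{eq:stein} and Cauchy--Schwarz.

\section{Omitted Proofs from Section~\ref{sec:intro}}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

(a) Let $Z$ be the index of the component.

(b) Let $\Pi$ be the projection onto the top $k$ eigenvectors of $\Sigma=\cov[X]$. Let $Z=\Pi X+G$, with $G$ a standard Gaussian on the range of $\Pi$. Since $\tr\,\Sigma\le d$, Fact~\ref{fact:channel} gives $\MI(X;Z)\le\frac k2\log(1+d)$. The error of the estimator $Z+(I-\Pi)\E[X]$ of $X$ has second moment matrix $\Pi+(I-\Pi)\Sigma(I-\Pi)\preceq K\,I$. This matrix dominates $\E[\cov[X\mid Z]]$.

(c) We may assume $k<d$, since otherwise (b) applies. Let $\lambda$ be the $(k+1)$-st largest eigenvalue of $J$, and let $J_+$ be the positive part of $J-\lambda I$. It has rank at most $k$ and norm at most $2K$. Let $Z=J_+^{1/2}X+G$, with $G$ a standard Gaussian on the range of $J_+$. By Fact~\ref{fact:channel}, $\MI(X;Z)\le\frac k2\log(1+2Kd)$. Given $Z$, the vector $X$ is an Ising model with quadratic form $J-J_+$, whose spectrum lies in an interval of length $1-1/K$. By~\cite{EKZ22}, such a model satisfies $\var[F]\le K\sum_i\E[\var[F\mid X_{-i}]]$ for every function $F$ and every external field. Taking $F$ linear gives $\cov[X\mid Z]\preceq K\,I$.

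(d) Let $m_i(x)$ be the mean of $X_i$ after $x$ is added to every coordinate of $h$. On $[-1/K,\infty)$, this function is nonnegative by Griffiths' inequality and concave by the GHS inequality~\cite{GHS70}. Hence $\sum_j\cov[X_i,X_j]=m_i'(0)\le K(m_i(0)-m_i(-1/K))\le K$. All the covariances are nonnegative, so $\cov[X]\preceq K\,I$, and we take $Z$ to be constant.

\end{document}
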